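# Recovering the Optimal Policy from d + 3 Demonstrators with Unknown Mistakes and Unknown Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning methods that estimate demonstrator expertise aim to recover a policy better than any in the data. The guarantee given for ILEED assumes known state embeddings, a logistic curve from skill to expertise, and a known form of noise. We remove all three assumptions. Each demonstrator mixes the optimal policy with an unknown novice policy, with a weight that is an unknown, personal, increasing function of a linear score of $d$ unknown state features. For every $d\ge2$ and generic curves, we prove that $d+3$ demonstrators determine the optimal policy at all states up to one scalar. The same holds for all analytic curves when $d\ge8$, and with $4d+4$ generic demonstrators when $2\le d\le7$. The conclusion fails with $d+2$ demonstrators, and with a single skill it fails for any number of them. Recovery is also Lipschitz stable. Away from a nowhere dense set of states, and up to the one scalar, the optimal policy is learned at the nonparametric rate of cloning a perfect demonstrator.

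## 1 Introduction

Demonstration datasets are usually gathered from several people, each good at some parts of a task and poor at others. Behavioral cloning reproduces their average behavior. Even a learner that knew whom to copy at each state would fail wherever nobody is good. Doing better requires inferring behavior that was never shown.

ILEED (Beliaev et al., 2022) attempts this from demonstrator identities alone. It jointly fits a policy, a state embedding, and a skill vector for each demonstrator. Lemma 3.4 of that paper gives a condition under which the optimal policy is recovered. The lemma takes the true embedding as given, and it fixes both the logistic link from skill to expertise and the form of the noise. The authors name the reliance on embeddings, the accuracy of the recovered expertise, and the simple noise model as limitations. This leaves a basic question open: do the data locate the optimal policy, or do the modeling choices?

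Suppose that weak demonstrators drift toward an unknown bad habit. At any one state, their action distributions lie on a line, and the optimal distribution lies somewhere further along it. Nothing observed at that state says how much further. An unknown link appears to remove the only means of measuring the distance, so an entire unknown function of the state seems to be missing.

*The key observation is that specialization supplies the missing measurement.* With $d$ skills, each state has $d+2$ unknowns: its embedding and the two ends of its line. One more demonstrator gives one spare equation per state. These equations form a function of $d$ variables, while each unknown link is a function of one variable. We show that for $d\ge2$ this makes the model rigid.

We prove the following.

- **Identification.** With embeddings, links and mistakes all unknown, $d+3$ demonstrators generically determine the optimal policy up to one scalar. They determine all expertise levels up to one common affine map (Theorem 3.1).
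- **Sharpness.** The number $d+3$ cannot be lowered, and at least two skills are needed (Proposition 3.2).
- **Stability.** The error in the optimal policy is at most a constant times the error in fitting the demonstrators (Theorem 3.5). Extrapolation therefore costs nothing in the statistical rate (Corollary 3.6).

## 2 Related Work

**Imitation Learning.** Brown et al. (2019) improve on demonstrators by using rankings of trajectories. Recent work on heterogeneous demonstrators studies feasible reward sets (Kim et al., 2026), offline-to-online learning (Pan et al., 2026), and ILEED's uniform-noise mixture for language models (Ghiasvand et al., 2026). Schur (2026) uses demonstrator diversity to identify latent actions under a statewise scattering condition. Guidance methods extrapolate from a weak model through a stronger one by a tuned constant (Karras et al., 2024). In our model the correct factor between two fixed demonstrators varies with the state, and we identify that variation.

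**Unsupervised Estimation of Expertise.** Annotator models go back to Dawid and Skene (1979), with multidimensional skills in Welinder et al. (2010). The endpoints of a mixture are usually identified by placing them on the boundary of the simplex (Scott et al., 2013). Here that condition would be needed at every state, and we assume it nowhere. Unknown endpoints also correspond to the floors and ceilings of item response theory, whose identification is delicate even with a known link (San Martín et al., 2015; Wu, 2016). The nonparametric results of Douglas (2001) and He (2023) concern one skill and a population of respondents.

**Post-Nonlinear Mixtures.** The closest mathematical results that we know are those of Yang et al. (2020) and Lyu and Fu (2022). They identify unknown coordinatewise distortions of a low-dimensional linear model. In our terms, they treat the case where the expertise levels are observed, and Lemma A.2 is their second-derivative argument. We observe expertise only up to an affine map that changes from state to state. The main new step is to prove that this map is constant.

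## 3 Joint Identification of Policy and Expertise

### 3.1 Problem Setup

**Dataset.** States lie in a connected open set $\mathcal S\subset\mathbb R^D$, and the action set is finite. We observe state-action pairs labeled by a demonstrator index $i\in\{1,\dots,m\}$. Demonstrator $i$ follows a policy $\pi_i$, viewed as a map from states to probability vectors. Section 3.2 treats the $\pi_i$ as known, and Section 3.3 estimates them.

**Demonstrator Model.** A *$d$-skill model* consists of:

- an optimal policy $\pi_\star$ and a novice policy $\nu$, with $\Delta:=\pi_\star-\nu$ nowhere zero;
- a state embedding $f:\mathcal S\to\mathbb R^d$ and skill vectors $\omega_1,\dots,\omega_m\in\mathbb R^d$;
- *links* $g_i:\mathbb R\to(0,1)$ with $g_i'>0$.

It generates the expertise levels and policies

$$
\rho_i(s)=g_i(\langle f(s),\omega_i\rangle),\qquad
\pi_i(s)=\rho_i(s)\,\pi_\star(s)+(1-\rho_i(s))\,\nu(s). \tag{1}
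$$

The discrete ILEED model is the case of logistic $g_i$ and uniform $\nu$. Here every component is unknown.

For the *true* model, we assume that the links are $C^\infty$, that $Df$ has rank $d$ everywhere, and that any $d$ of the $\omega_i$ are linearly independent. A *competitor* is any $d$-skill model, and it need not satisfy these three conditions. We mark its components with tildes and write

$$
\tilde\pi^{[\lambda]}=\tilde\nu+\lambda\tilde\Delta
$$

for the competitor run at the constant expertise level $\lambda\in\mathbb R$. All models are of class $C^{r_0}$, where $r_0=(d+5)^2$ in case (a) below and $r_0=2$ in cases (b) and (c).

**Nondegenerate Links.** For a link $g$, put $\phi=1/g'$ and $\psi=g/g'$. We call $g$ *nondegenerate* if, for every $(q_1,q_2)\ne0$, the function

$$
x\,\big(q_1\phi(x)+q_2\psi(x)\big)
$$

agrees on no interval with a polynomial of degree at most two. In particular, $q_1\phi+q_2\psi$ is affine on no interval.

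This excludes scale-free pieces such as exponentials and powers, for which rescaling expertise is the same as shifting or rescaling the score. **Every real-analytic link is nondegenerate** (Lemma A.3), including the logistic and probit links.

We use *generic* to mean belonging to a suitable countable intersection of open dense sets. Links carry the topology of locally uniform convergence of all derivatives.

### 3.2 Recovering the Optimal Policy and Expertise Levels

**Theorem 3.1.** *Let $d\ge2$, and suppose that one of the following holds.*

- *(a) $m\ge d+3$, and the true links are generic, given the $\omega_i$.*
- *(b) $m\ge d+3$, $d\ge8$, and the true links are nondegenerate.*
- *(c) $m\ge4d+4$, the true links are nondegenerate, and the $\omega_i$ are generic, given the links.*

*If a competitor satisfies $\tilde\pi_i=\pi_i$ for all $i$, then there are constants $\lambda_0\ne\lambda_1$ such that, at every state,*

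$$
\pi_\star=\tilde\pi^{[\lambda_1]},\qquad \nu=\tilde\pi^{[\lambda_0]},\qquad
\tilde\rho_i=\lambda_0+(\lambda_1-\lambda_0)\rho_i . \tag{2}
$$

*Moreover, $\tilde f$ is an invertible affine image of $f$, and each $\langle\tilde f,\tilde\omega_i\rangle$ is a nonconstant affine function of $\langle f,\omega_i\rangle$.*

Any model that fits the demonstrators therefore yields the optimal policy when run at the right constant expertise level. This holds even if every $\rho_i(s)$ is below $0.01$. Case (a) also holds for one generic link shared by all demonstrators. For analytic links, case (c) holds for Lebesgue-almost all skill vectors.

Neither $m\ge d+3$ nor $d\ge2$ can be weakened.

**Proposition 3.2.** *Consider any true model in which $\pi_\star$ and $\nu$ have full support. Suppose that $m\le d+2$ or that $d=1$. Then, on some open ball of states, there is a competitor with $\tilde\pi_i=\pi_i$ for all $i$ and $\pi_\star\ne\tilde\pi^{[\lambda]}$ for every $\lambda$.*

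The remaining scalar is unavoidable in general, since multiplying all links by a constant and dividing $\Delta$ by it preserves (1). Knowing $\pi_\star$ at a single state fixes it. So does either of the following conditions.

**Corollary 3.3.** *In Theorem 3.1, suppose the two models agree, at one state, on one strict comparison between two expertise levels. Then $\tilde\pi_\star=\pi_\star$ in each of these cases:*

1. *both models have $\sup_{i,s}\rho_i(s)=1$;*
2. *both models have analytic links with range $(0,1)$.*

In the first case, someone is nearly optimal somewhere. The learner need not know who or where, and it recovers the optimal policy even at states where everyone is poor.

**Remark 3.4.** In case (b), the number of skills need not be known exactly: (2) holds for competitors with up to $\min(m-3,\,2d-8)$ skills. Also, Theorems 3.1 and 3.5 use only that policies are vectors. They apply equally when (1) describes mean continuous actions, centered logits, or Gaussian precisions.

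### 3.3 Learning from Finite Data

Uniqueness alone would allow the extrapolation to be very sensitive to estimation error. We now bound that sensitivity.

Fix an integer $r>r_0$. A family $\mathcal M$ of $d$-skill models is *bounded* if there are uniform bounds on:

- the $C^r$ norms of $\pi_\star,\nu,f$, the norms $|\omega_i|$, and $1/|\Delta|$;
- the $C^r$ norms of $g_i$ and the values of $1/g_i'$, on each bounded interval.

Write $x_i=\langle f(s),\omega_i\rangle$, and let $Z$ be the $m\times(d+2)$ matrix with rows $(\omega_i,\phi_i(x_i),\psi_i(x_i))$. A state is *regular* if $Z$ has rank $d+2$ after deleting any one row.

**Theorem 3.5.** *Fix $(f,\omega,g)$ as in Theorem 3.1. The regular states form an open dense set. For every compact set $\mathcal K$ of regular states and every bounded family $\mathcal M$, there is a constant $C$ with the following property. For every true model in $\mathcal M$ with these $(f,\omega,g)$, and every competitor in $\mathcal M$, there are $\lambda_0,\lambda_1$ such that*

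$$
\big\|\pi_\star-\tilde\pi^{[\lambda_1]}\big\|_{L^2(\mathcal K)}
+\sum_i\big\|\tilde\rho_i-\lambda_0-(\lambda_1-\lambda_0)\rho_i\big\|_{L^2(\mathcal K)}
\le C\sum_i\|\tilde\pi_i-\pi_i\|_{L^2(\mathcal S)} .
$$

Although the identification proof differentiates the policies, this bound involves no derivatives. It therefore transfers any $L^2$ guarantee for fitting the demonstrators to the optimal policy.

For example, let $\mathcal S=(0,1)^D$. Each demonstrator supplies $n$ independent pairs, with a state density that is bounded below and may depend on $i$. No state needs to be visited twice. Let $\mathcal M_0\subset\mathcal M$ be finite and contain a model whose demonstrator policies are uniformly within $\delta$ of the true ones. Choose a competitor in $\mathcal M_0$ by least squares on the one-hot actions $\mathbf 1_a$.

To set the scalar, take $k$ further independent pairs from $\pi_\star$, with a bounded state density supported on $\mathcal K$. Let $\hat\lambda$ be the average of $\langle\mathbf 1_a-\tilde\nu(s),\tilde\Delta(s)\rangle/|\tilde\Delta(s)|^2$ over these pairs.

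**Corollary 3.6.** *In this setting,*

$$
\mathbb E\big\|\tilde\pi^{[\hat\lambda]}-\pi_\star\big\|^2_{L^2(\mathcal K)}
\le C\Big(\delta^2+\frac{\log(2|\mathcal M_0|)}{n}+\frac1k\Big).
$$

*For a suitable net $\mathcal M_0$ of $\mathcal M$, the bound is $O(n^{-2r/(2r+D)}+1/k)$. With no data from $\pi_\star$, the same bounds hold for the best $\lambda$, without the term $1/k$.*

The rate $n^{-2r/(2r+D)}$ is optimal even for $n$ samples from $\pi_\star$ itself (Stone, 1982). Expert data are needed only to estimate one number.

## 4 Discussion

**Summary.** The recovery that ILEED aims for does not depend on its logistic link, its uniform noise, or knowledge of its embeddings. Linear scores in two or more skills are enough. For generic links, $d+3$ is the exact number of demonstrators required.

**Limitations and Future Work.** The demonstrators must share one novice policy, and states must vary continuously in all $d$ skill directions. The constant in Theorem 3.5 comes from compactness and is not explicit. We give no efficient fitting algorithm. Finally, for a specific link such as the logistic one, the range $2\le d\le7$ with $d+3\le m<4d+4$ remains open.

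## A Proofs

### A.1 Reduction to Two Functional Equations

For the true model and any competitor, define

$$
A=\frac{\langle\nu-\tilde\nu,\tilde\Delta\rangle}{|\tilde\Delta|^2},\qquad
B=\frac{\langle\Delta,\tilde\Delta\rangle}{|\tilde\Delta|^2},\qquad
\varepsilon_i=\frac{\langle\tilde\pi_i-\pi_i,\tilde\Delta\rangle}{|\tilde\Delta|^2}.
$$

Then (1) gives

$$
\tilde\rho_i=A+B\rho_i+\varepsilon_i. \tag{3}
$$

Let $v$ range over an open ball in $\mathbb R^d$, and put $x_i=\langle\omega_i,v\rangle$. We study two systems, each indexed by $i\le m$. The first describes an exact fit:

$$
\tilde g_i(y_i(v))=A(v)+B(v)\,g_i(x_i). \tag{E}
$$

Here the unknowns are $C^{r_0}$, $B$ and $\tilde g_i'$ never vanish, and $y=(y_i)$ takes values in an affine subspace of dimension at most $d$. The second is its linearization:

$$
\alpha(v)\phi_i(x_i)+\beta(v)\psi_i(x_i)+\eta_i(x_i)+\ell_i(v)=\langle\omega_i,\zeta(v)\rangle. \tag{L}
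$$

Here $\alpha,\beta,\eta_i,\zeta$ are smooth and the $\ell_i$ are affine.

**Proposition A.1.** *In each case of Theorem 3.1, every solution of (E) has constant $(A,B)$, and every solution of (L) has constant $(\alpha,\beta)$.*

We prove this in Section A.2. We also need two elementary facts.

**Lemma A.2.** *Let $d\ge2$ and $|I|=d+1$. Suppose $\sum_{i\in I}u_i\varphi_i(x_i)$ is affine on an open set, where each $\varphi_i$ is $C^2$ and each $u_i\ne0$. Then $\varphi_i''(x_i)=0$ on that set.*

*Proof.* The Hessian is $\sum_i u_i\varphi_i''\,\omega_i\omega_i^\top=0$. Use $d$ of the $\omega_i$ as a basis. The remaining one has no zero coordinate, so an off-diagonal entry forces its coefficient to vanish. The diagonal entries give the rest. ∎

**Lemma A.3.** *Real-analytic links are nondegenerate, and so are generic links.*

*Proof.* Suppose an analytic link satisfies $x(q_1+q_2g)=(\kappa+c_0+c_1x)\cdot g'$ with the right side replaced by the general quadratic, that is,

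$$
x(q_1+q_2g)=(\kappa+c_0x+c_1x^2)\,g'
$$

on an interval, with $q\ne0$. The identity extends to $\mathbb R$, and $x=0$ gives $\kappa=0$. Thus $q_1+q_2g=(c_0+c_1x)g'$.

If $c_1=0$, then $c_0\ne0$, and $g$ is affine or an exponential plus a constant. If $c_1\ne0$, differentiate to get $(q_2-c_1)g'=(c_0+c_1x)g''$. Evaluating at $x=-c_0/c_1$ gives $q_2=c_1$, so $g$ is affine. In every case $g$ is unbounded, a contradiction.

Nondegeneracy on a given rational interval is linear independence there of $x,xg,g',xg',x^2g'$, which is an open condition. It is dense because Gaussian convolution approximates any link by analytic links. ∎

**Proof of Theorem 3.1.** The set where $\rho_1\ne\rho_2$ is dense, since the gradients of $\rho_1$ and $\rho_2$ are independent. On this set, $\pi_1-\pi_2=\tilde\pi_1-\tilde\pi_2$ shows that $\Delta$ is parallel to $\tilde\Delta$. By continuity and (3),

$$
\Delta=B\tilde\Delta,\qquad \nu=\tilde\nu+A\tilde\Delta
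$$

everywhere. In particular, $B\ne0$.

Composing (3) with any local right inverse of $f$ gives a solution of (E), with $y_i=\langle\tilde f,\tilde\omega_i\rangle$. The tangent spaces of such right inverses through a given state span $\mathbb R^D$. Proposition A.1 therefore gives $\nabla A=\nabla B=0$ on $\mathcal S$. This proves (2), with $\lambda_0=A$ and $\lambda_1=A+B$.

Now $y_i=\varphi_i(x_i)$, where $\varphi_i=\tilde g_i^{-1}(A+Bg_i)$ has nonzero derivative. Any $d+1$ of the $y_i$ satisfy a nontrivial linear relation. Its gradient is a relation among the corresponding $\omega_i$, so all its coefficients are nonzero. By Lemma A.2, each $\varphi_i$ is affine. Thus $y$ is an injective affine function of $f$. It follows that the $\tilde\omega_i$ span $\mathbb R^d$ and that $\tilde f$ is an invertible affine image of $f$. ∎

### A.2 Proof of Proposition A.1

**Case (a): counting Taylor coefficients.** Discard demonstrators so that $m=d+3\ge5$. Fix a point $v_0$, and write the Taylor series of $g_i$ at $x_i(v_0)$ as

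$$
p_i+c_ix+\sum_{k\ge2}c_{ik}x^k .
$$

Let $a,b$ be the gradients at $v_0$ of $A,B$ in (E), or of $\alpha,\beta$ in (L). We show that $(a,b)\ne0$ forces a polynomial relation among the Taylor coefficients.

*Step 1: first order.* There is a proper algebraic set $\mathcal Z\subset\mathbb R^{2m}$ such that the following hold for $(p,c)\notin\mathcal Z$.

- (i) All $c_i$ are nonzero, and so are all maximal minors of the matrix $G$ with rows $(c_i\omega_i,1,p_i)$.
- (ii) For every $(a,b)\ne0$, some vector $c_j\omega_j+a+p_jb$ lies on none of the lines $\mathbb R\omega_i$.

For (i), each minor is a nonzero polynomial: set two of its $c_i$ to zero, give those two rows different $p_i$, and set the other $c_i$ to one.

For (ii), choose finitely many linear maps $\mathbb R^d\to\mathbb R^2$ that keep the $\omega_i$ pairwise independent and have no common kernel. This reduces the claim to $d=2$. For each of the finitely many maps $\tau:[m]\to[m]$, consider the equations

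$$
\det(c_j\omega_j+a+p_jb,\ \omega_{\tau(j)})=0,\qquad j\le m .
$$

The $j$th equation is affine in $(p_j,c_j)$. It is vacuous only if $\tau(j)=j$ and $a,b\in\mathbb R\omega_j$. The solutions $(a,b,p,c)$ for which no equation is vacuous have dimension at most $4+m$. For $(a,b)\ne0$, at most one equation is vacuous, and the solutions of that kind have dimension at most $2+(m+1)$. Both numbers are less than $2m$, which proves (ii).

Here and below we use standard facts about semialgebraic sets (Bochnak et al., 1998). Projection does not raise dimension. The dimension of a set is at most that of its image plus the largest fiber dimension. A set of less than full dimension lies in the zero set of a nonzero polynomial.

From now on let $(p,c)\notin\mathcal Z$ and $(a,b)\ne0$. By (i), $G$ is injective, and its column space is $u^\perp$ for a vector $u$ with no zero entry. We also use that the $k$th powers of $N$ pairwise independent linear forms are independent when $k\ge N-1$. This follows by restricting to a plane and using a Vandermonde determinant.

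*Step 2: higher orders of (E).* Apply one constant affine map to both sides, so that $(A,B)(v_0)=(0,1)$. Shift and rescale each $y_i$ so that $y_i(v_0)=0$ and $\tilde g_i'(0)=1$. Then

$$
w_i:=\nabla y_i(v_0)=c_i\omega_i+a+p_ib .
$$

The matrix with rows $(w_i,1,p_i)$ comes from $G$ by column operations, so it is injective with column space $u^\perp$. In particular, the $w_i$ span $\mathbb R^d$. Hence $y_i=\langle w_i,\zeta\rangle$ for a map $\zeta$ with $\zeta(v_0+h)=h+O(|h|^2)$.

Use a subscript $k$ for the homogeneous Taylor term of degree $k\ge2$, and let $\tilde c_{ik}$ be the coefficients of $\tilde g_i$. The degree-$k$ part of (E) says that

$$
\langle w_i,\zeta_k\rangle-A_k-p_iB_k+\tilde c_{ik}\langle w_i,h\rangle^k-c_{ik}\langle\omega_i,h\rangle^k
$$

equals an expression in coefficients of lower order. This is an affine system in the order-$k$ coefficients. By injectivity, a solution of its homogeneous part is determined by the $2m$ numbers $c_{ik},\tilde c_{ik}$. These satisfy

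$$
\sum_i u_i\big(\tilde c_{ik}\langle w_i,h\rangle^k-c_{ik}\langle\omega_i,h\rangle^k\big)\equiv0 .
$$

By (ii), at least $m+1$ pairwise independent linear forms occur here. So the solution space has dimension at most $m-1$ when $k>m$, and at most $2m$ for every $k\ge2$.

*Step 3: higher orders of (L).* Multiplying by $g_i'$ gives

$$
\alpha+\beta g_i(x_i)+\gamma_i(x_i)=g_i'(x_i)\,y_i,\qquad \gamma_i=g_i'\eta_i,\quad y_i=\langle\omega_i,\zeta\rangle-\ell_i .
$$

By absorbing terms into $\gamma_i$, assume that $\alpha,\beta,y_i$ vanish at $v_0$. Let $\gamma_{ik}$ be the Taylor coefficients of $\gamma_i$, and put $w_i=\nabla y_i(v_0)$. Then $c_iw_i=a+p_ib+\gamma_{i1}\omega_i$. By (ii), some $w_j$ is not a multiple of $\omega_j$.

The homogeneous system at order $k\ge2$ is

$$
\alpha_k+p_i\beta_k-c_i\langle\omega_i,\zeta_k\rangle+\gamma_{ik}\langle\omega_i,h\rangle^k-kc_{ik}\langle\omega_i,h\rangle^{k-1}\langle w_i,h\rangle=0 .
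$$

Its solutions are again determined by $2m$ numbers, and summing against $u$ removes the first three terms.

For $k>m$, the $m$ powers $\langle\omega_i,h\rangle^k$ together with $\langle\omega_j,h\rangle^{k-1}\langle w_j,h\rangle$ are independent. To see this, differentiate a relation in a direction orthogonal to $\omega_j$ but not to $w_j$, and use independence of the $(k-1)$th powers. The dimension bounds of Step 2 follow.

*Step 4: the count.* For either system, let $\mathcal V_k$ be the set of Taylor coefficients through order $k$, of both the true links and the normalized unknowns, that solve the system through that order with $(p,c)\notin\mathcal Z$ and $(a,b)\ne0$. In (L), the first-order unknowns are $a,b,\gamma_{i1}$, which determine the $w_i$. The set $\mathcal V_k$ is semialgebraic, and $\dim\mathcal V_1\le3m+2d\le5m$. For $k>m$,

$$
\dim\mathcal V_k\le5m+2m(m-1)+(k-m)(m-1)=m^2+4m+k(m-1).
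$$

The true links have $m(k+1)$ coefficients, which is more when $k=r_0=(m+2)^2$.

Hence there is a nonzero polynomial $\Phi$ in the coefficients of the true links that vanishes when $(p,c)\in\mathcal Z$ and on the projections of both sets $\mathcal V_{r_0}$. At any $v_0$ with $\Phi\ne0$, we have $a=b=0$.

Consider the rational points $v_0$ at which the $x_i$ are distinct. At each, $\Phi\ne0$ is an open dense condition on the links, whether separate or shared, because bump perturbations vary the coefficients freely. Generic links satisfy all these conditions and are nondegenerate. For them, $a=b=0$ on a dense set, and hence everywhere. ∎

**Case (b): an isotropic subspace.** Take $m=d+3$, and define

$$
\begin{aligned}
t&=(A,B), & F_i(x,t)&=\tilde g_i^{-1}(t_1+t_2g_i(x)) &&\text{for (E)},\\
t&=(\alpha,\beta), & F_i(x,t)&=t_1\phi_i(x)+t_2\psi_i(x)+\eta_i(x) &&\text{for (L)}.
\end{aligned}
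$$

There is a space of vectors $u\in\mathbb R^m$, of dimension at least three, for which

$$
v\mapsto\sum_i u_iF_i(x_i,t(v)) \tag{4}
$$

is affine. For (E), take the vectors orthogonal to the subspace containing $y$; then (4) is constant. For (L), take those with $\sum_iu_i\omega_i=0$.

Suppose $t$ is not constant. Pass to an open set on which $Dt$ has constant nonzero rank and each $D(x_i,t)$ has constant rank. Put $K=\ker Dt$, so $\dim K\ge d-2$. Call $i$ *free* if $\omega_i$ is not orthogonal to $K$.

We claim that for free $i$, the function $\partial_x^2F_i(x_i,t(v))$ vanishes on no open set. Suppose it did. By the constant rank theorem, the image of that set under $(x_i,t)$ contains $J\times\Gamma$, for an interval $J$ and a regular curve $\Gamma$. Then $F_i(\cdot,t)$ is affine on $J$ for each $t\in\Gamma$, and so is its derivative along $\Gamma$. In (L), that derivative is $\dot t_1\phi_i+\dot t_2\psi_i$. In (E), it is the same function times the nonzero constant $\partial_xF_i/t_2$. Both contradict nondegeneracy.

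We can therefore fix a point at which $\partial_x^2F_i\ne0$ for every free $i$. Choose $u\ne0$ in the space above such that $\sum_iu_i\partial_tF_i=0$ at this point. This is possible because it imposes only two conditions.

The vectors $\omega_i$ with $u_i\ne0$ are linearly dependent. For (L), this holds by definition. For (E), differentiating (4) gives $\sum_iu_i(\partial_xF_i)\omega_i=0$, with every $\partial_xF_i\ne0$. So there are more than $d$ of these vectors, and they span $\mathbb R^d$.

Now differentiate (4) in two directions $h,h'\in K$. Terms containing $Dt$ vanish on $K$, and terms containing $D^2t$ cancel by the choice of $u$. This leaves

$$
\sum_{i\in T}u_i(\partial_x^2F_i)\langle\omega_i,h\rangle\langle\omega_i,h'\rangle=0,
\qquad T=\{i\text{ free}:u_i\ne0\}.
$$

The map $h\mapsto(\langle\omega_i,h\rangle)_{i\in T}$ is injective on $K$, since the non-free $\omega_i$ vanish there. Its image is totally isotropic for a nondegenerate quadratic form in $|T|$ variables, so it has dimension at most $|T|/2$. Therefore

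$$
2(d-2)\le|T|\le d+3,
$$

which contradicts $d\ge8$.

For a competitor with $\tilde d\ge d$ skills, keep $\tilde d+3$ demonstrators. The same argument gives $2(d-2)\le\tilde d+3$, which proves the first claim of Remark 3.4. ∎

**Case (c): comparing two states.** We eliminate the competitor's skill vectors through a bilinear constraint, as in two-view geometry (Longuet-Higgins, 1981). We then use the familiar argument that each generic equation lowers a dimension (compare Sontag, 2002).

Fix linearly independent $v,\bar v$. For $\omega\in\mathbb R^d$, put $x=\langle\omega,v\rangle$, $\bar x=\langle\omega,\bar v\rangle$, and

$$
z_i=(\omega,\phi_i(x),\psi_i(x)),\qquad \bar z_i=(\omega,\phi_i(\bar x),\psi_i(\bar x)).
$$

Call a $(d+2)\times(d+2)$ matrix *trivial* if its last two columns vanish.

*Step 1: if $z_i^\top Q\bar z_i=0$ on an open set of $\omega$, then $Q$ is trivial.* Use linear coordinates $(x,\bar x,w)$ for $\omega$. The expression has the form

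$$
(\kappa_1\bar x+q_1)\phi_i(\bar x)+(\kappa_2\bar x+q_2)\psi_i(\bar x)+R .
$$

Here $q_1,q_2$ are linear combinations of $x,w,\phi_i(x),\psi_i(x)$, and $R$ is quadratic in $\bar x$ with constant leading coefficient.

Differentiate in $x$ or in a coordinate of $w$. This shows that $(\partial q_1)\phi_i(\bar x)+(\partial q_2)\psi_i(\bar x)$ is affine in $\bar x$. By nondegeneracy, $q_1$ and $q_2$ are constant, and by nondegeneracy again, all their coefficients vanish. Then $\bar x(\kappa_1\phi_i+\kappa_2\psi_i)(\bar x)$ is quadratic, so $\kappa_1=\kappa_2=0$. For complex $Q$, take real and imaginary parts.

*Step 2: generic skill vectors.* Let $\mathcal V$ be a complex algebraic cone of matrices, of dimension at most $4d+4$. Evaluate $z_i,\bar z_i$ at $\omega_i$. We claim that, for generic $\omega_1,\dots,\omega_m$, every $Q\in\mathcal V$ with $z_i^\top Q\bar z_i=0$ for all $i$ is trivial.

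Impose the equations one at a time. At each stage, pick a nontrivial matrix from every irreducible component that contains one. By Step 1, the next equation fails at all these matrices unless $\omega_i$ lies in a closed nowhere dense set. Otherwise, the largest dimension of such a component drops. After $4d+4$ equations none remains, since a zero-dimensional cone is $\{0\}$.

So the good tuples are dense. The bad tuples form the projection of a $\sigma$-compact set, and hence a countable union of closed nowhere dense sets. For analytic links, the sets avoided at each stage are null, and Fubini's theorem shows that the bad tuples are null.

We require the claim for all independent rational pairs $(v,\bar v)$ and for the finitely many cones used below.

*Step 3: system (E).* Let $\mathcal V$ be the matrices of rank at most two, which has dimension $4d+4$. The $z_i$ span $\mathbb R^{d+2}$, since a nonzero $q$ orthogonal to all of them would give the nontrivial solution $Q=qe_{d+2}^\top$. By symmetry, so do the $\bar z_i$.

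Write $y_i=\langle\tilde\omega_i,\tilde f\rangle+\text{const}$. Differentiating (E) at $v$ gives

$$
\frac{\tilde g_i'}{g_i'}\,D\tilde f^{\top}\tilde\omega_i=[\,BI\;\;\nabla A\;\;\nabla B\,]\,z_i .
$$

The right sides span $\mathbb R^d$, so $D\tilde f$ is invertible. Put $N=D\tilde f^{-\top}[\,BI\;\nabla A\;\nabla B\,]$, and define $\bar N$ likewise at $\bar v$.

Both $Nz_i$ and $\bar N\bar z_i$ are multiples of $\tilde\omega_i$. For $j\ne l$, with $N_j$ the $j$th row written as a column, the matrix

$$
Q=N_j\bar N_l^\top-N_l\bar N_j^\top\in\mathcal V
$$

therefore solves all the equations, and so it is trivial. Since $N_j,N_l$ are independent, the last two entries of $\bar N_j$ and $\bar N_l$ vanish. Thus $\nabla A=\nabla B=0$ at $\bar v$, and by density everywhere.

*Step 4: system (L).* Differentiate (L) at $v$ and at $\bar v$, and subtract, which cancels $\nabla\ell_i$. Let $a,b,\bar a,\bar b$ be the gradients of $\alpha,\beta$ at the two points. For a matrix $M$ independent of $i$,

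$$
M\omega_i+\phi_i(x_i)a+\psi_i(x_i)b-\phi_i(\bar x_i)\bar a-\psi_i(\bar x_i)\bar b\in\mathbb R\omega_i .
$$

The $(j,l)$ minor of this vector and $\omega_i$ vanishes. It has the form $z_i^\top Q\bar z_i$, where $Q$ depends linearly on two rows of $M$ and eight further numbers. So $Q$ lies in a fixed linear space of dimension at most $2d+8\le4d+4$, and it is trivial. Its last two columns are $\bar a_le_j-\bar a_je_l$ and $\bar b_le_j-\bar b_je_l$. Hence $\bar a=\bar b=0$, and density finishes the proof. ∎

### A.3 Sharpness and the Remaining Scalar

**Proof of Proposition 3.2.** Suppose we have links and embeddings with $\tilde\rho_i=A+B\rho_i$. Set $\tilde\Delta=\Delta/B$ and $\tilde\nu=\nu-A\tilde\Delta$. Locally, these define valid policies when $(A,B)$ is near $(0,1)$. They give $\tilde\pi_i=\pi_i$ and $\pi_\star=\tilde\nu+(A+B)\tilde\Delta$. It therefore suffices to make $A+B$ nonconstant.

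If $d=1$, keep $f$ and the $\omega_i$. Take $A=0$, $B=1+\chi(f)$ and $\tilde g_i(x)=(1+\chi(x/\omega_i))g_i(x)$, where $\chi$ is a sufficiently small bump supported in $f(\mathcal S)$.

If $d\ge2$, add auxiliary demonstrators so that $m=d+2$. Pick $s_0$ with $p_1\ne p_2$, where $p_i=\rho_i(s_0)$. Take any links with $\tilde g_i(0)=p_i$, and put $\tilde\omega_1=\tilde\omega_2=0$ and $\tilde\omega_{2+j}=e_j$. The equations

$$
\tilde g_i(\langle\tilde f,\tilde\omega_i\rangle)=A+B\rho_i(s)
$$

have an invertible Jacobian in $(\tilde f,A,B)$ at $(0,0,1)$ and $s=s_0$. So they can be solved near $s_0$. The first two give

$$
\frac{A+B-p_1}{A+B-p_2}=\frac{1-\rho_1(s)}{1-\rho_2(s)} .
$$

The right side has nonzero gradient, and hence so does $A+B$. Invertibility and the nonzero gradient both persist when the $\tilde\omega_i$ are perturbed into general position. ∎

**Proof of Corollary 3.3.** The shared comparison gives $\lambda_1>\lambda_0$. In case 1, taking suprema in (2) gives $\lambda_1=1$. In case 2, we have $\tilde g_1(cx+c')=\lambda_0+(\lambda_1-\lambda_0)g_1(x)$ on an interval, for some $c\ne0$, and hence on $\mathbb R$. Comparing ranges gives $\lambda_1=1$. ∎

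### A.4 Proof of Theorem 3.5

Let $L=\{(\langle\omega_i,v\rangle)_i:v\in\mathbb R^d\}$, and let $\Pi$ be the orthogonal projection onto $L^\perp$. We write $\phi,\psi,\eta$ for the vectors with entries $\phi_i(x_i),\psi_i(x_i),\eta_i(x_i)$.

**Step 1: regular states are dense.** Openness is clear. Suppose density fails. Then there is an open set of $v$ on which $Z$ has constant rank and one of two things happens: $Z$ has a kernel, or $Z$ is injective and its column space contains a fixed $e_j$.

So there is locally a smooth nonzero $(-\zeta,\alpha,\beta)$ that $Z$ maps to $0$ or to $e_j$. In the first case, fix any $j$. We have $(\alpha,\beta)\ne0$, because the $\omega_i$ with $i\ne j$ span $\mathbb R^d$. This vector gives a solution of (L), and so does its product with $x_j$. But $(\alpha,\beta)$ and $x_j(\alpha,\beta)$ cannot both be constant, which contradicts Proposition A.1.

**Step 2: a linear estimate.** Use local coordinates $(v,w)$ with $v=f(s)$. A *box* is a set of regular states that is a closed ball in $v$ times a closed cube in $w$. We give it the uniform probability measure in these coordinates.

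On a box, consider tuples $\xi=(\alpha,\beta,\eta,\ell)$ with the $L^2$ norm, where:

- $\alpha$ and $\beta$ have mean zero;
- each $\eta_i(x_i)$ is orthogonal to $1$ and $x_i$;
- $\ell:\mathbb R^d\to L^\perp$ is affine.

Put $\mathcal T\xi=\Pi(\alpha\phi+\beta\psi+\eta)+\ell(v)$. We claim that

$$
\|\xi\|\le C\|\mathcal T\xi\|. \tag{5}
$$

Let $P(v)$ be the projection onto the orthogonal complement of the columns of $Z$. By regularity, $P$ is smooth, each $Pe_i$ is nonzero, and $\Pi\phi,\Pi\psi$ are independent. Also,

$$
P\mathcal T\xi=\sum_i\eta_i(x_i)Pe_i+P\ell. \tag{6}
$$

*The operator $\mathcal T$ is injective.* Suppose $\mathcal T\xi=0$. Pair (6) with $Pe_j$, and integrate against a bump function of $d-1$ linear coordinates complementary to $x_j$. For $i\ne j$, using $x_i$ as an integration variable shows that the $i$th term is smooth in $x_j$. The $j$th term is $\eta_j(x_j)$ times a smooth positive function. So each $\eta_j$ is smooth in the interior of its range.

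Then $\alpha,\beta$ are smooth functions of $v$, and $\xi$ solves (L). By Proposition A.1, $\alpha$ and $\beta$ are constant, hence zero. Now pair $\mathcal T\xi=0$ with vectors of $L^\perp$ supported on $d+1$ indices. By Lemma A.2, each $\eta_i$ is affine, hence zero. Finally $\ell=0$.

*The cross terms are compact.* This is the Hilbert–Schmidt argument familiar from additive models (Breiman and Friedman, 1985). For $i\ne j$, the pair $(x_i,x_j)$ has a bounded density $\mu_{ij}$, with marginals $\mu_i,\mu_j$. The two scores take their extreme values at different points of the ball, so $\max(\mu_i(x_i),\mu_j(x_j))$ is bounded below on it. Hence

$$
\iint\frac{\mu_{ij}^2}{\mu_i\mu_j}\le C\iint\mu_{ij}\Big(\frac1{\mu_i}+\frac1{\mu_j}\Big)<\infty .
$$

So the bilinear form $\mathbb E[\eta_i\eta_j\langle Pe_i,Pe_j\rangle]$ is Hilbert–Schmidt.

If (5) failed, there would be a sequence with $\|\xi\|=1$ and $\mathcal T\xi\to0$. By injectivity, a subsequence tends weakly to zero. Then $\ell\to0$, and the cross terms in the squared norm of (6) tend to zero. The diagonal terms are at least $c\|\eta_i\|^2$, so $\eta\to0$. Independence of $\Pi\phi,\Pi\psi$ then gives $\alpha,\beta\to0$, a contradiction.

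**Step 3: the nonlinear estimate on a box.** Put $t=(A,B)$ and $\epsilon=\sum_i\|\tilde\pi_i-\pi_i\|_{L^2(\mathcal S)}$. Our goal is

$$
\inf_{t_0\in\mathbb R^2}\|t-t_0\|_{L^2(\mathcal K)}\le C\epsilon. \tag{7}
$$

By Theorem 3.1, we may assume $\epsilon>0$. Suppose the ratio of the left side to $\epsilon$ diverges along a sequence of pairs of models. The left side is bounded, so $\epsilon\to0$. By Arzelà–Ascoli, a subsequence converges locally in $C^{r-1}$ to a true model and an exact competitor.

Apply Theorem 3.1 to this limit. Then apply one fixed affine map to both sides of (3), and a fixed affine map to each score $y_i=\langle\tilde f,\tilde\omega_i\rangle$. This changes (7) only by a constant factor, and it lets us assume that

$$
t\to(0,1),\qquad y_i\to x_i,\qquad \tilde g_i\to g_i .
$$

The convergence is local in $C^1$, on $\mathcal S$ and on the range of $x_i$ respectively. The $d$-dimensional affine subspace containing $y$ converges to $L$.

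With $F_i(x,t)=\tilde g_i^{-1}(t_1+t_2g_i(x))$, equation (3) reads $y_i=F_i(x_i,t+(\varepsilon_i,0))$. For second arguments tending to $(0,1)$, we have

$$
\partial_tF_i\to(\phi_i,\psi_i)\quad\text{locally uniformly}. \tag{8}
$$

Fix a box $Q$. Let $t_Q$ be the mean of $t$ on $Q$, and put $(\alpha,\beta)=t-t_Q$. Let $\Lambda_i$ be the best affine approximation to $F_i(\cdot,t_Q)$ under the law of $x_i$ on $Q$. It tends to the identity. Define

$$
\eta_i(x)=\Lambda_i^{-1}(F_i(x,t_Q))-x,\qquad \hat y_i=\Lambda_i^{-1}(y_i).
$$

Then $\eta_i$ is orthogonal to $1$ and $x_i$. By (8), uniformly on $Q$,

$$
\hat y_i=x_i+\eta_i+\alpha\phi_i+\beta\psi_i+o(|\alpha|+|\beta|)+O(|\varepsilon_i|).
$$

The vector $\hat y$ lies in an affine subspace tending to $L$, which is eventually a graph over $L$. So $\Pi\hat y=-\ell(\hat v)$ for an affine map $\ell:\mathbb R^d\to L^\perp$, where $\hat v$ parametrizes the $L$-component of $\hat y$. Since $\hat v\to v$ uniformly, $\ell(\hat v)=\ell(v)+o(\|\ell\|)$.

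Thus $\xi=(\alpha,\beta,\eta,\ell)$ satisfies $\|\mathcal T\xi\|\le O(\epsilon)+o(\|\xi\|)$, and (5) gives $\|\xi\|=O(\epsilon)$. We conclude that, in $L^2(Q)$,

$$
\|t-t_Q\|=O(\epsilon),\qquad \|F_i(x_i,t_Q)-\Lambda_i(x_i)\|=O(\epsilon). \tag{9}
$$

**Step 4: different boxes share their constants.** Call two boxes $Q,Q'$ *adjacent* if, for some $i$, the interiors of their $x_i$-ranges overlap. Take a compact interval $J$ in the overlap, and put $q=t_Q-t_{Q'}$. By (8), on $J$,

$$
F_i(\cdot,t_Q)-F_i(\cdot,t_{Q'})=q_1\phi_i+q_2\psi_i+o(|q|).
$$

By (9), the left side is within $O(\epsilon)$ of an affine function in $L^2(J)$. By nondegeneracy, the right side is at distance at least $c|q|$ from all affine functions. Hence $t_Q-t_{Q'}=O(\epsilon)$.

Any two boxes are joined by a finite chain of adjacent ones. Indeed, each state has a neighborhood whose image under $f$ is an open rectangle in the coordinates $x_1,\dots,x_d$. Take two boxes whose interiors meet this neighborhood. The states in it with $x_1$ interior to the range of the first box and $x_2$ interior to the range of the second form a nonempty open set. By Step 1, this set contains a box, which is adjacent to both. Connectedness of $\mathcal S$ now gives the chains.

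Cover $\mathcal K$ by the interiors of finitely many boxes, and join them by chains. Together with (9), this shows that the left side of (7) is $O(\epsilon)$ along the sequence. This contradiction proves (7).

**Step 5: from expertise to the policy.** Write the minimizer in (7) as $t_0=(\lambda_0,\lambda_1-\lambda_0)$. By (3), the functions

$$
R_i=\tilde\rho_i-\lambda_0-(\lambda_1-\lambda_0)\rho_i
$$

have norm $O(\epsilon)$ in $L^2(\mathcal K)$. By (1),

$$
(1-\rho_i)\big(\nu-\tilde\pi^{[\lambda_0]}\big)+\rho_i\big(\pi_\star-\tilde\pi^{[\lambda_1]}\big)=\pi_i-\tilde\pi_i+R_i\tilde\Delta .
$$

At a regular state, $\phi$ and $\psi$ are independent, so the $\rho_i$ are not all equal. The matrix with rows $(1-\rho_i,\rho_i)$ therefore has a left inverse that is bounded on $\mathcal K$. Applying it proves the theorem. ∎

### A.5 Proof of Corollary 3.6

The excess squared loss of each model is bounded, and its variance is at most a constant times its mean. Bernstein's inequality and a union bound give the usual least-squares oracle inequality over $\mathcal M_0$. Since the state densities are bounded below, it yields

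$$
\mathbb E\,\epsilon^2\le C\Big(\delta^2+\frac{\log(2|\mathcal M_0|)}n\Big).
$$

Theorem 3.5 then gives the claim for $\lambda=\lambda_1$.

Conditionally on the fitted model, $\hat\lambda$ is an average of $k$ independent bounded variables with mean

$$
\lambda_1+\mathbb E_s\frac{\langle\pi_\star-\tilde\pi^{[\lambda_1]},\tilde\Delta\rangle}{|\tilde\Delta|^2}=\lambda_1+O(\epsilon).
$$

Hence $\mathbb E(\hat\lambda-\lambda_1)^2\le C(\mathbb E\,\epsilon^2+1/k)$, which proves the displayed bound.

Finally, the demonstrator policies of $\mathcal M$ lie in a $C^r$ ball. They therefore admit a uniform $\delta$-net with $\log|\mathcal M_0|\le C\delta^{-D/r}$ (Kolmogorov and Tikhomirov, 1959). Take $\delta=n^{-r/(2r+D)}$. ∎
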